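\documentclass[final,leqno]{siamltex}
\usepackage{amsfonts,amsmath,amssymb}
\DeclareMathOperator{\val}{val}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\by}{\mathbf{y}}
\newtheorem{remark}[theorem]{Remark}

\title{Ordered Field Property for Finite Zero-Sum Stochastic Games over the Real Algebraic Numbers: A Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a known theorem: if the data of a zero-sum stochastic game with finitely many states and actions are real algebraic numbers, then so are its limiting average values and its discounted values at every algebraic discount factor. We add a free constant to each of Shapley's equations, find a polynomial relation by counting monomials, and let the constants tend to zero. This constructs, for each state, one nonzero bivariate polynomial relating the discounted value to the discount factor on all of $(0,1)$. The argument needs no quantifier elimination, Gr\"obner bases, Puiseux series or determinantal formula for the value of a stochastic game.
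\end{abstract}

\begin{keywords}
Stochastic games, ordered field property, algebraic numbers, algebraic dependence, Shapley operator.
\end{keywords}

\begin{AMS} 91A15 \end{AMS}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{Ordered field property by counting}{Ordered field property by counting}

\section{Introduction}

Every matrix game has a value, by von Neumann's theorem of 1928 \cite{Neumann}, and Weyl \cite{Weyl} showed that this value lies in any ordered field containing the payoffs. The stochastic games of Shapley \cite{Shapley} lack this \emph{ordered field property} over $\mathbb{Q}$, since rational data can produce irrational values. The property survives in special classes, such as single-controller games \cite{PR}, and its characterization was listed as an open problem in the survey \cite{RF}.

Avrachenkov, Ejov, Filar and Moghaddam \cite{AEFM} showed that all finite zero-sum stochastic games, whether discounted or limiting average, have the property over the field $\F$ of real algebraic numbers. They also constructed decoupled bivariate polynomials that vanish at $(\beta,v_s(\beta))$, where $v_s(\beta)$ is the value from state $s$ at discount factor $\beta$. Their proof combines Gr\"obner bases, the analysis of a complex variety in Szczechla et al.\ \cite{SCFV}, and the Puiseux expansion of Bewley and Kohlberg \cite{BK}.

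In this paper we derive these results from the fact that $k+1$ rational functions of $k$ variables satisfy a polynomial equation. For a game with $N$ states, we replace Shapley's equation $\bu=T_\beta(\bu)$ by
\[
\bu=T_\beta(\bu)+\bc,\qquad \bc\in\R^N .
\]
This is hard to solve for $\bu$ but trivial to solve for $\bc$, and the solution is piecewise rational in the $N+1$ variables $\beta,u_1,\ldots,u_N$. Hence the $N+2$ quantities $\beta,u_s,c_1,\ldots,c_N$ satisfy a nonzero polynomial equation. It remains to let $\bc\to\mathbf 0$ and $\beta\to1$, which a single two-line lemma does. From the theory of stochastic games we use only the theorems of Shapley \cite{Shapley} and of Mertens and Neyman \cite{MN} that identify the two values.

We note that other proofs are known. One route goes through Tarski's principle or semialgebraic geometry \cite{BK,Neyman,HKLMT}. It can be brief, but it leaves the elimination of variables to those theories. The most elementary proof we know of is due to Attia and Oliu-Barton \cite{AO1,AO2} and Oliu-Barton \cite{OB}; similar determinants are used for recursive games in \cite{Miltersen}. It builds a parametric matrix game, indexed by pure stationary strategies, out of determinants. Positivity and multilinearity of these determinants show that the value of this game is strictly decreasing in the parameter and vanishes at $v_s(\beta)$. A Shapley--Snow kernel then supplies a polynomial, which must be shown to be nonzero. We keep two ingredients of that proof: the finitely many rational formulas for the value of a matrix game, and the final cancellation of a power of $1-\beta$. The parametric game and its analysis are no longer needed. On the other hand, \cite{AO2,OB} also give sharp bounds on the algebraic degree, which we do not obtain.

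The separate devices that we use have precedents. The algebraic dependence of $k+1$ polynomials in $k$ variables is classical; see Perron \cite{Perron}. Wooley \cite{Wooley} and Bafna et al.\ \cite{BSVX} use a relation between the polynomials of a system and one coordinate to count isolated zeros. Perturbing a system and keeping the lowest order coefficient is the idea of Canny's generalised characteristic polynomial \cite{Canny}. Recovering additive payoff perturbations from a solution goes back at least to Kohlberg and Mertens \cite{KM}, and additive perturbations of Shapley operators are studied in \cite{AGH,Hochart}. Our contribution is to combine these devices into a proof of the ordered field property.

\section{Preliminaries on matrix games}

The \emph{value} of a real $m\times n$ matrix $A=(a_{ij})$ is
\[
\val A=\max_x\min_y x^TAy=\min_y\max_x x^TAy,
\]
where $x$ and $y$ range over probability vectors \cite{Neumann}. Vectors attaining the outer extrema are the \emph{optimal strategies} of players I and II. The definition gives
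\begin{equation}\label{lip}
|\val A-\val B|\le\max_{i,j}|a_{ij}-b_{ij}|.
\end{equation}
We need only the following weak form of the results of Shapley and Snow \cite{SS} and Weyl \cite{Weyl}, and we include its standard proof.

\begin{proposition}\label{matrix}
For each $m,n$ there is a finite set of pairs $(f,q)$ of integer polynomials in $mn$ variables such that every real $m\times n$ matrix $A$ satisfies
\[
q(A)\ne0\quad\text{and}\quad \val A=f(A)/q(A)
\]
for at least one pair. Moreover, both players have optimal strategies with entries in the field generated by the entries of $A$.
\end{proposition}

\begin{proof}
The value is the maximum of $w$ over all $(x,w)\in\R^{m+1}$ with $x\ge0$, $\sum_ix_i=1$ and $\sum_ix_ia_{ij}\ge w$ for every $j$. This polyhedron contains no line, so the maximum is attained at a vertex. A vertex is the unique solution of some $m+1$ of the constraints, read as equations. There are finitely many such choices, and for each of them Cramer's rule expresses $w$ and the $x_i$ as quotients of integer polynomials in the $a_{ij}$. For player II, apply the same argument to $-A^T$.
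\end{proof}

\section{Discounted stochastic games}

\subsection{Preliminaries on stochastic games}

A \emph{finite zero-sum stochastic game} has states $s=1,\ldots,N$. In state $s$, players I and II simultaneously choose actions $a\in\{1,\ldots,m_s\}$ and $b\in\{1,\ldots,n_s\}$. Player II then pays $r(s,a,b)$ to player I, and play moves to state $s'$ with probability $p(s'|s,a,b)$. Strategies may be randomized and may depend on the whole history of states and actions. We write $E_{\mu\nu s}(\mathcal R_t)$ for the expected payment at stage $t$ under strategies $\mu,\nu$ and initial state $s$. We put $M=\max|r(s,a,b)|$ and use the sup-norm on $\R^N$.

For $\beta\in(0,1)$, the payoff in the \emph{discounted game} $\Gamma_\beta$ is
\[
(1-\beta)\sum_{t=1}^\infty\beta^{t-1}E_{\mu\nu s}(\mathcal R_t).
\]
The \emph{Shapley operator} $T_\beta:\R^N\to\R^N$ is defined by $[T_\beta(\bu)]_s=\val R_\beta(s,\bu)$, where
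\begin{equation}\label{aux}
R_\beta(s,\bu)=\Big[(1-\beta)r(s,a,b)+\beta\sum_{s'=1}^Np(s'|s,a,b)u_{s'}\Big]_{a,b=1}^{m_s,n_s}.
\end{equation}
By (\ref{lip}), it is a contraction with constant $\beta$. Shapley's theorem \cite{Shapley} says that $\Gamma_\beta$ has a value $v_s(\beta)$ from each state $s$, and that $\bv(\beta)=(v_1(\beta),\ldots,v_N(\beta))$ is the unique fixed point of $T_\beta$. It also says that optimal strategies in the $N$ matrix games $R_\beta(s,\bv(\beta))$ form optimal stationary strategies in $\Gamma_\beta$.

Adding a constant vector to a contraction gives a contraction. Thus for every $\bc\in\R^N$ the equation
\begin{equation}\label{perturbed}
\bu=T_\beta(\bu)+\bc
\end{equation}
has a unique solution $\bu=\bv(\beta,\bc)$, and $\bv(\beta,\mathbf 0)=\bv(\beta)$. This solution is continuous on $(0,1)\times\R^N$. Indeed, let $\bu=\bv(\beta,\bc)$ and $\bu'=\bv(\beta',\bc')$. Subtracting the two equations and using (\ref{lip}) gives
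\begin{equation}\label{cont}
(1-\beta')\|\bu'-\bu\|\le|\beta'-\beta|\,(M+\|\bu\|)+\|\bc'-\bc\|.
\end{equation}

\subsection{Discounted games over the field of real algebraic numbers}

It costs nothing to work over an arbitrary subfield $\K$ of $\R$. The case of interest is $\K=\F$, and we recall that a real number algebraic over $\F$ belongs to $\F$.

We use two elementary facts about polynomials. The first is the textbook bound on the transcendence degree of $\K(y_1,\ldots,y_k)$. We recall its proof to show that it is constructive.

\begin{lemma}\label{count}
For any rational functions $h_0,\ldots,h_k\in\K(y_1,\ldots,y_k)$ there is a nonzero polynomial $P$ over $\K$ with $P(h_0,\ldots,h_k)=0$.
\end{lemma}

\begin{proof}
Write $h_i=f_i/q$, where $q$ and all the $f_i$ have degree at most $d$, with $d\ge1$. Put $e=(k+1)d$ and $D=e^k$. The $(D+1)^{k+1}$ products
\[
q^{(k+1)D}h_0^{\alpha_0}\cdots h_k^{\alpha_k},\qquad 0\le\alpha_0,\ldots,\alpha_k\le D,
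\]
are polynomials of degree at most $eD$ in $k$ variables. They lie in a space of dimension at most $(eD+1)^k\le e^k(D+1)^k<(D+1)^{k+1}$, so they are linearly dependent over $\K$. The coefficients of a dependence are the coefficients of $P$.
\end{proof}

The second fact lets us send one variable to a limit without being left with the equation $0=0$. The same cancellation is used at $\beta=1$ in \cite{AEFM,AO2,OB}.

\begin{lemma}\label{limit}
Let $P(\xi,\by)$ be a nonzero polynomial over $\K$, where $\by=(y_1,\ldots,y_k)$, and let $\theta\in\K$. There is a nonzero polynomial $\bar P(\by)$ over $\K$ such that $\bar P(\by^*)=0$ whenever $(\theta,\by^*)$ is a limit of real zeros of $P$ with $\xi\ne\theta$.
\end{lemma}

\begin{proof}
Write $P=(\xi-\theta)^\ell Q$ with $\ell\ge0$ maximal, so that $\bar P(\by):=Q(\theta,\by)$ is nonzero. Zeros of $P$ with $\xi\ne\theta$ are zeros of $Q$, and hence so are their limits.
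\end{proof}

We can now prove the main result for discounted games.

\begin{theorem}\label{discounted}
Let the rewards and transition probabilities of a finite zero-sum stochastic game lie in a subfield $\K$ of $\R$. For each state $s$ there is a nonzero polynomial $g_s\in\K[z_0,z_s]$ such that
\begin{equation}\label{decoupled}
g_s(\beta,v_s(\beta))=0\qquad\text{for all }\beta\in(0,1).
\end{equation}
If $\beta\in\K\cap(0,1)$, then $v_s(\beta)$ is algebraic over $\K$. In particular, if the rewards, the transition probabilities and $\beta$ lie in $\F$, then $\bv(\beta)\in\F^N$.
\end{theorem}

\begin{proof}
The entries of the matrices (\ref{aux}) are polynomials over $\K$ in $(\beta,\bu)$. Substitute them into the formulas of Proposition~\ref{matrix}, discarding any formula whose denominator becomes the zero polynomial. Each selection $\kappa$ of one remaining formula per state turns $\bu-T_\beta(\bu)$ into a vector $(h^\kappa_1,\ldots,h^\kappa_N)$ of rational functions in $\K(\beta,\bu)$. There are finitely many selections. At every point of $(0,1)\times\R^N$, at least one of them has nonzero denominators and gives the true value of $\bu-T_\beta(\bu)$.

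Fix $s$. By Lemma~\ref{count}, for each $\kappa$ some nonzero polynomial $P_\kappa$ over $\K$ annihilates the $N+2$ functions $\beta,u_s,h^\kappa_1,\ldots,h^\kappa_N$ of the $N+1$ variables $(\beta,\bu)$. The product $P=\prod_\kappa P_\kappa$ is nonzero, and $P(\beta,u_s,\bu-T_\beta(\bu))=0$ throughout $(0,1)\times\R^N$. Taking $\bu=\bv(\beta,\bc)$ and using (\ref{perturbed}), we obtain
\begin{equation}\label{relation}
P(\beta,v_s(\beta,\bc),c_1,\ldots,c_N)=0\qquad\text{for all }\beta\in(0,1),\ \bc\in\R^N.
\end{equation}

Now let $c_N\to0$. Since $v_s(\beta,\bc)$ is continuous, Lemma~\ref{limit} with $\xi=c_N$ and $\theta=0$ gives a nonzero polynomial $\bar P$ over $\K$ such that
\[
\bar P(\beta,v_s(\beta,\bc),c_1,\ldots,c_{N-1})=0\qquad\text{whenever }\beta\in(0,1),\ c_N=0.
\]
Remove $c_{N-1},\ldots,c_1$ in the same way. What remains is a nonzero polynomial $g_s$ satisfying (\ref{decoupled}).

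Finally, let $\beta\in\K\cap(0,1)$. By continuity, $(\beta,v_s(\beta))$ is a limit of zeros $(\beta',v_s(\beta'))$ of $g_s$ with $\beta'\ne\beta$. Lemma~\ref{limit} with $\theta=\beta$ gives a nonzero polynomial in $\K[z_s]$ that has $v_s(\beta)$ as a root.
\end{proof}

\begin{corollary}\label{strategies}
If the rewards, the transition probabilities and the discount factor of a finite zero-sum game $\Gamma_\beta$ lie in $\F$, then both players have optimal stationary strategies with entries in $\F$.
\end{corollary}

\begin{proof}
By Theorem~\ref{discounted}, the matrices $R_\beta(s,\bv(\beta))$ have entries in $\F$. By Proposition~\ref{matrix}, they have optimal strategies with entries in $\F$. By Shapley's theorem, these form optimal stationary strategies in $\Gamma_\beta$.
\end{proof}

\begin{remark}\rm
When $\K$ admits exact arithmetic and equality testing, as $\mathbb{Q}$ and $\F$ do, the proof is a finite algorithm for $g_s$. One solves a homogeneous linear system for each $P_\kappa$, multiplies, and takes the lowest nonzero coefficient with respect to $c_N,\ldots,c_1$ in turn. There is no need to know which selection $\kappa$ is valid at the value vector. We make no claim of efficiency.
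\end{remark}

\section{Limiting average games over the field of real algebraic numbers}

The \emph{limiting average game} $\Gamma_\alpha$ has the same rewards and transitions, and its payoff is
\[
\liminf_{\tau\to\infty}\frac1\tau\sum_{t=1}^{\tau}E_{\mu\nu s}(\mathcal R_t).
\]
The theorem of Mertens and Neyman \cite{MN} says that, with finitely many states and actions, $\Gamma_\alpha$ has a value $v_s$ from each state $s$, and that
\begin{equation}\label{mn}
v_s=\lim_{\beta\to1^-}v_s(\beta).
\end{equation}
One more application of Lemma~\ref{limit} therefore settles this case.

\begin{theorem}\label{average}
Let the rewards and transition probabilities of a finite zero-sum stochastic game lie in a subfield $\K$ of $\R$. Then each limiting average value $v_s$ is algebraic over $\K$. In particular, if these data lie in $\F$, then so do $v_1,\ldots,v_N$.
\end{theorem}

\begin{proof}
By (\ref{decoupled}) and (\ref{mn}), the point $(1,v_s)$ is a limit of zeros $(\beta,v_s(\beta))$ of $g_s$ with $\beta\ne1$. Lemma~\ref{limit} with $\theta=1$ gives a nonzero polynomial in $\K[z_s]$ that has $v_s$ as a root.
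\end{proof}

\begin{remark}\rm
Citing \cite{MN} does not make the proof depend on Tarski's principle. Mertens and Neyman use \cite{BK} to control the variation of $\bv(\beta)$. Bounded variation suffices for their argument, and it follows directly from (\ref{decoupled}), which holds for all real data by taking $\K=\R$.

To see this, let $d$ be the degree of $g_s$ in $z_0$. For all but finitely many $w\in\R$ the polynomial $g_s(\cdot,w)$ is nonzero, so the equation $v_s(\beta)=w$ has at most $d$ solutions. Let $0<\beta_0<\cdots<\beta_k<1$. By the intermediate value theorem, such a $w$ lies strictly between $v_s(\beta_{i-1})$ and $v_s(\beta_i)$ for at most $d$ indices $i$. Since $|v_s(\beta)|\le M$, integrating over $w\in[-M,M]$ gives
\[
\sum_{i=1}^k|v_s(\beta_i)-v_s(\beta_{i-1})|\le2Md.
\]
In particular, this reproves the existence of the limit in (\ref{mn}).
\end{remark}

\section{Conclusions and an example}

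Theorems~\ref{discounted} and~\ref{average} and Corollary~\ref{strategies} recover the two theorems and the corollary of the preprint \cite{AEFM}. Only two features of the Shapley operator were used to construct $g_s$: it is given by finitely many rational formulas, and equation (\ref{perturbed}) has a solution that is continuous in $(\beta,\bc)$.

No proper subfield of $\F$ has the ordered field property for all finite limiting average games. Indeed, Asadi and Chatterjee \cite{AC} have shown that every real algebraic number is the value of such a game with rational data. We end by tracing the construction on a variant of a game of Oliu-Barton and Vigeral \cite{OV}.

\medskip
{\bf Example.}
There are three states. States $2$ and $3$ are absorbing, with rewards $0$ and $1$ respectively. In state $1$ each player has two actions and all rewards are $0$. The action pair $(1,1)$ leads to state $3$, the pairs $(1,2)$ and $(2,1)$ lead to state $2$, and $(2,2)$ leads to states $1$ and $3$ with probability $\frac12$ each. Thus
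\[
R_\beta(1,\bu)=\beta\begin{bmatrix}u_3&u_2\\ u_2&\frac12(u_1+u_3)\end{bmatrix}.
\]
At $\bv(\beta)=(v_1(\beta),0,1)$ this matrix is diagonal with positive diagonal entries, so its value is given by the formula for a completely mixed $2\times2$ game. We follow only the corresponding factor $P_\kappa$. With $\lambda=1-\beta$, solving (\ref{perturbed}) for $\bc$ under this formula gives
\[
c_1=u_1-\beta\,\frac{u_3(u_1+u_3)-2u_2^2}{u_1-4u_2+3u_3},\qquad
c_2=\lambda u_2,\qquad c_3=\lambda(u_3-1).
\]
The five functions $\beta$, $z_1=u_1$, $c_1$, $c_2$, $c_3$ of four variables are annihilated by
\begin{align*}
P_\kappa={}&\lambda(z_1-c_1)(\lambda z_1+3\lambda-4c_2+3c_3)\\
&-\beta\big[(\lambda+c_3)(\lambda z_1+\lambda+c_3)-2c_2^2\big].
\end{align*}
Removing $c_3,c_2,c_1$ leaves
\[
(1-\beta)^2\big[z_1^2+(3-\beta)z_1-\beta\big].
\]
This vanishes identically at $\beta=1$. Lemma~\ref{limit} cancels the factor $(1-\beta)^2$ and yields $z_1^2+2z_1-1$. Since $0\le v_1\le1$, the limiting average value from state $1$ is $v_1=\sqrt2-1$.

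\begin{thebibliography}{99}

\bibitem{AGH} M. Akian, S. Gaubert and A. Hochart, \emph{Generic uniqueness of the bias vector of finite stochastic games with perfect information}, arXiv:1610.09651.

\bibitem{AC} A. Asadi and K. Chatterjee, \emph{Values of absorbing recursive games express all real algebraic numbers}, arXiv:2609.11583, 2026.

\bibitem{AO1} L. Attia and M. Oliu-Barton, \emph{A formula for the value of a stochastic game}, Proc. Natl. Acad. Sci. USA, 116 (2019); arXiv:1809.06102.

\bibitem{AO2} L. Attia and M. Oliu-Barton, \emph{Shapley--Snow kernels, multiparameter eigenvalue problems and stochastic games}, Math. Oper. Res., 46 (2021); arXiv:1810.08798.

\bibitem{AEFM} K. Avrachenkov, V. Ejov, J. A. Filar and A. Moghaddam, \emph{Ordered field property for zero-sum stochastic games}, arXiv:1712.05498, 2017. Revised as \emph{Zero-sum stochastic games over the field of real algebraic numbers}, Dyn. Games Appl., 9 (2019), pp.~1026--1041.

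\bibitem{BSVX} M. Bafna, M. Sudan, S. Velusamy and D. Xiang, \emph{Elementary analysis of isolated zeroes of a polynomial system}, arXiv:2102.00602, 2021.

\bibitem{BK} T. Bewley and E. Kohlberg, \emph{The asymptotic theory of stochastic games}, Math. Oper. Res., 1 (1976), pp.~197--208.

\bibitem{Canny} J. Canny, \emph{Generalised characteristic polynomials}, J. Symbolic Comput., 9 (1990), pp.~241--250.

\bibitem{HKLMT} K. A. Hansen, M. Kouck\'y, N. Lauritzen, P. B. Miltersen and E. Tsigaridas, \emph{Exact algorithms for solving stochastic games}, in Proc. STOC 2011; arXiv:1202.3898.

\bibitem{Hochart} A. Hochart, \emph{An accretive operator approach to ergodic zero-sum stochastic games}, arXiv:1708.05632.

\bibitem{KM} E. Kohlberg and J.-F. Mertens, \emph{On the strategic stability of equilibria}, Econometrica, 54 (1986), pp.~1003--1037.

\bibitem{MN} J.-F. Mertens and A. Neyman, \emph{Stochastic games}, Internat. J. Game Theory, 10 (1981), pp.~53--66.

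\bibitem{Miltersen} P. B. Miltersen, \emph{Strategy recovery for recursive games in polynomial time}, arXiv:2612.39167, 2026.

\bibitem{Neumann} J. von Neumann, \emph{Zur Theorie der Gesellschaftsspiele}, Math. Ann., 100 (1928), pp.~295--320.

\bibitem{Neyman} A. Neyman, \emph{Real algebraic tools in stochastic games}, in Stochastic Games and Applications, A. Neyman and S. Sorin, eds., Kluwer, 2003.

\bibitem{OB} M. Oliu-Barton, \emph{New algorithms for solving zero-sum stochastic games}, Math. Oper. Res., 46 (2021); arXiv:1810.13019.

\bibitem{OV} M. Oliu-Barton and G. Vigeral, \emph{Absorbing games with irrational values}, Oper. Res. Lett., 51 (2023), pp.~555--559.

\bibitem{PR} T. Parthasarathy and T. E. S. Raghavan, \emph{An orderfield property for stochastic games when one player controls transition probabilities}, J. Optim. Theory Appl., 33 (1981), pp.~375--392.

\bibitem{Perron} O. Perron, \emph{\"Uber die Abh\"angigkeit von Polynomen}, Sitzungsber. Math.-Naturwiss. Kl. Bayer. Akad. Wiss., 1950.

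\bibitem{RF} T. E. S. Raghavan and J. A. Filar, \emph{Algorithms for stochastic games: a survey}, Z. Oper. Res., 35 (1991), pp.~437--472.

\bibitem{Shapley} L. S. Shapley, \emph{Stochastic games}, Proc. Natl. Acad. Sci. USA, 39 (1953), pp.~1095--1100.

\bibitem{SS} L. S. Shapley and R. N. Snow, \emph{Basic solutions of discrete games}, in Contributions to the Theory of Games I, Ann. of Math. Stud. 24, Princeton, 1950, pp.~27--35.

\bibitem{SCFV} W. W. Szczechla, S. A. Connell, J. A. Filar and O. J. Vrieze, \emph{On the Puiseux series expansion of the limit discount equation of stochastic games}, SIAM J. Control Optim., 35 (1997), pp.~860--875.

\bibitem{Weyl} H. Weyl, \emph{Elementary proof of a minimax theorem due to von Neumann}, in Contributions to the Theory of Games I, Ann. of Math. Stud. 24, Princeton, 1950, pp.~19--25.

\bibitem{Wooley} T. D. Wooley, \emph{A note on simultaneous congruences}, J. Number Theory, 58 (1996), pp.~288--297.

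\end{thebibliography}
\end{document}
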